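# Shortest Paths in Conservative Graphs in Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that distances in a connected undirected graph with real weights and no negative cycle (a conservative graph) are computed by a circuit of polynomial size and depth $O(\log^3 n)$ that uses only $\min$, $\max$ and $+$. Consequently, for integer weights written in binary, shortest paths in conservative graphs and minimum mean cycles in arbitrary undirected graphs can be found in NC. The optimality of a given $T$-join or perfect matching can also be tested in NC. We prove that without $\max$, computing a distance in the complete graph for all conservative weights requires exponential size.

## 1 Conservative Graphs and Circuits

In a directed graph with no negative cycle, distances are given by a fixed recursion in $\min$ and $+$. Repeated squaring evaluates it in polylogarithmic parallel time, whatever the weights are. That recursion fails in an undirected graph, because a walk may run back and forth along a negative edge. In this paper we prove that every replacement built from $\min$ and $+$ has exponential size, and that once $\max$ is allowed there is one of polynomial size and polylogarithmic depth.

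A *pair* $(G,w)$ consists of an undirected graph $G(V,E)$ on $n$ nodes and a weight function $w:E\to\mathbb R$. Graphs are simple unless we say otherwise, and paths and cycles repeat no node. The pair is *conservative* if no cycle has negative weight. We write $d_w(s,t)$ for the least weight of an $s$–$t$ path. The *mean* of a cycle is its weight divided by its number of edges. A *$T$-join* is an edge set whose nodes of odd degree are exactly those of $T$.

A *$(\min,\max,+)$-circuit* has the edge weights and real constants as inputs. Each gate takes the minimum, the maximum or the sum of two earlier values, so there is no subtraction and no branching. A *$(\min,+)$-circuit* has no $\max$ gate.

**Theorem 1.1** *Let $G$ be connected and let $s\neq t$ be nodes of $G$. One can construct in polynomial time a $(\min,\max,+)$-circuit of size $n^{O(1)}$ and depth $O(\log^3 n)$ whose output is at most $d_w(s,t)$ for every real $w$, and equals $d_w(s,t)$ whenever $(G,w)$ is conservative.*

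**Theorem 1.2** *For pairs with integer weights of at most $B$ bits, each of the following tasks is performed by uniform Boolean circuits of unbounded fan-in, size $(nB)^{O(1)}$ and depth $O(\log^2 n)$. In particular, each is in $\mathrm{NC}^3$.*

(i) *In a conservative pair, find a shortest path between any two nodes of the same component.*

(ii) *In any pair that has a cycle, find a cycle of minimum mean, and so decide whether the pair is conservative.*

(iii) *Given a $T$-join or a perfect matching, decide whether it has minimum weight, and find a lighter one if it does not.*

(iv) *Given a matching, find an augmenting path or report that there is none. Given a perfect matching, decide whether it is the only one.*

**Theorem 1.3** *A $(\min,+)$-circuit that computes $d_w(s,t)$ for all conservative weights $w$ on the complete graph $K_n$ has size $2^{\Omega(n)}$.*

Shortest paths in conservative graphs are usually found with the machinery of weighted matching [4, 5]. Conforti and Rizzi [3] gave a direct algorithm, which repeatedly switches and contracts the graph, and used it to prove Sebő's characterization of conservative graphs [17] constructively.

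The polylogarithmic-time algorithms known to us go through algebraic matching algorithms, which are randomized [13] or use quasi-polynomially many processors [18]. These put the weights in exponents, so they need polynomially bounded weights. A full derandomization would give Theorem 1.2 for such weights, but would not remove the restriction. For weights written in binary we know of no earlier polylogarithmic-time algorithm for (i), (ii) or (iii), even a randomized one. The uniqueness test in (iv) goes back, for bipartite graphs, to [12].

On the side of circuits, a recent preprint [19] shows that polynomial size suffices for weighted matching, and much more generally, when subtraction is allowed. Theorem 1.1 needs no subtraction and bounds the depth. A gap between $(\min,+)$ and $(\min,\max,+)$ was known for minimum spanning trees [8].

Our circuits have size a polynomial of high degree, so they do not speed up sequential computation. We also do not find a minimum weight perfect matching from scratch in NC.

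Section 2 defines the recursion and shows that it never overestimates. Section 3 proves that it is exact on conservative pairs. Section 4 derives Theorem 1.2, and Section 5, which is independent of the others, proves Theorem 1.3.

The starting point of this work is Sebő's theorem, in the form given in [3]. Our circuit never computes Sebő's certificate; only its existence is used. Three ideas are borrowed from complexity theory: halving a path [16], searching a path for an edge that crosses a cut [10], and games in which one player remembers boundedly many answers of the other [11].

## 2 Pay, Ask and Split

This section describes *Bound*, a recursion which takes as input:

- A connected pair $(G,w)$, two nodes $s\ne t$, and an integer $L$ with $1\le L\le n-1$.

Its output is a value $F_L(w)$, which we will show to be:

(i) at most the weight of any $s$–$t$ path with $L$ edges;

(ii) at least $d_w(s,t)$, if $(G,w)$ is conservative.

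It helps to think of a game. One player claims to have a light $s$–$t$ path with $L$ edges. The other may ask for the edge in any position, but can remember only ten answers.

An *arc* is an edge with a direction. A *record* is a map $\sigma$ from a set $\operatorname{dom}\sigma$ of at most ten *positions* in $\{1,\dots,L\}$ to arcs, such that:

(R1) Arcs in distinct positions come from distinct edges.

(R2) Whenever the positions concerned are in $\operatorname{dom}\sigma$, the arc $\sigma(1)$ starts at $s$, the arc $\sigma(L)$ ends at $t$, and $\sigma(i+1)$ starts where $\sigma(i)$ ends.

Let $\mathcal I$ consist of the subsets of $\{1,\dots,L\}$ that are unions of at most two intervals, including the empty set. We define values $f_r(I,\sigma)$ for $r\geq 0$, $I\in\mathcal I$ and every record $\sigma$. They estimate the total weight of the edges in the positions of $I$. An empty minimum is $+\infty$, and a sum with a term $-\infty$ is $-\infty$.

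### 2.1 Pay

*Pay* starts the recursion:

$$f_0(I,\sigma)=\begin{cases}\sum_{i\in I}w(\sigma(i))&\text{if } I\subseteq\operatorname{dom}\sigma,\\ -\infty&\text{otherwise.}\end{cases}$$

### 2.2 Ask

*Ask* takes as input:

- A restriction $\tau$ of $\sigma$ to at most nine positions, which are said to be *kept*, and a position $j\notin\operatorname{dom}\tau$.

An *answer* is a record that extends $\tau$ and has domain $\operatorname{dom}\tau\cup\{j\}$. The output is

$$\min\{f_r(I,\sigma'):\sigma'\text{ is an answer}\}.$$

### 2.3 Split

*Split* takes as input:

- Three disjoint sets $I_1,I_2,I_3\in\mathcal I$ whose union is $I$.

The output is

$$f_r(I_1,\sigma)+f_r(I_2,\sigma)+f_r(I_3,\sigma).$$

### 2.4 Bound

**Recursive Step** The value $f_{r+1}(I,\sigma)$ is the maximum of $f_r(I,\sigma)$, of all outputs of *Ask*, and of all outputs of *Split*.

**Final Step** Let $q=\lceil\log_2 n\rceil$ and $r^*=2q(3q+2)+1$. The output of *Bound* is

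$$F_L(w)=f_{r^*}(\{1,\dots,L\},\emptyset).$$

**Theorem 2.1** *For every $w$ and every $s$–$t$ path $P$ with $L$ edges, $F_L(w)\le w(P)$.*

*Proof:* Let $e_1,\dots,e_L$ be the arcs of $P$ in order. Every restriction of the map $i\mapsto e_i$ to at most ten positions is a record. We show by induction on $r$ that each such record $\sigma$ satisfies

$$f_r(I,\sigma)\le\sum_{i\in I}w(e_i)\qquad\text{for all } I\in\mathcal I.$$

This is clear for $r=0$. For *Ask*, use the answer that puts $e_j$ in position $j$. For *Split*, add the three inequalities. □

**Remark 2.2** *Whether $f_r(I,\sigma)$ is finite, $+\infty$ or $-\infty$ does not depend on $w$. When it is finite, it is a continuous and positively homogeneous function of $w$, and its value is a sum of $|I|$ edge weights, with repetitions allowed. Subtracting $\theta$ from every weight lowers it by $\theta|I|$.*

All of this follows by induction on $r$.

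**Remark 2.3** *There are $O(n^4)$ sets in $\mathcal I$ and $O(n^{30})$ records, and each Recursive Step involves polynomially many terms. So Bound consists of $O(\log^2 n)$ layers of polynomial size. Each layer has depth $O(\log n)$ with gates of fan-in two. By Remark 2.2, the infinite values can be eliminated when the circuit is built.*

## 3 Sebő's Tree

In this section we prove the other half of the specification of *Bound*.

**Theorem 3.1** *If $(G,w)$ is connected and conservative, then $F_L(w)\ge d_w(s,t)$ for every $L$.*

Theorems 2.1 and 3.1 and Remark 2.3 together prove Theorem 1.1: the circuit outputs $\min_L F_L(w)$.

### 3.1 The tree

We use the following theorem of Sebő [17]; see also [3, Theorem 4.3].

**Theorem 3.2** *Let a connected bipartite graph with weights in $\{-1,+1\}$ be conservative, and let $\lambda(v)$ be the distance from a fixed node to $v$. Then $|\lambda(u)-\lambda(v)|=1$ for every edge $uv$. Moreover, if $D$ is a component of the subgraph induced by $\{v:\lambda(v)\le i\}$ for some $i$, then at most one negative edge has exactly one end in $D$.*

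Let $(H,w)$ be a connected conservative pair, possibly with parallel edges, whose weights are nonzero even integers. Replace every edge $e$ by a path of $|w(e)|$ edges, each of weight $+1$ or $-1$ according to the sign of $w(e)$. The resulting graph $\hat H$ is bipartite and conservative. A *trail* is a walk that repeats no edge.

**Lemma 3.3** *There are a tree $\mathcal T$ and a map $p$ from the nodes of $\hat H$ to the nodes of $\mathcal T$ with the following properties.*

(i) *Adjacent nodes have adjacent images.*

(ii) *Suppose that two trails of $\hat H$ have no common edge, and that the image of each starts where the image of the other ends. Then their total weight is nonnegative.*

*Proof:* Apply Theorem 3.2 to $\hat H$. The nodes of $\mathcal T$ are the pairs $(i,D)$, where $\min\lambda\le i\le\max\lambda$ and $D$ is a component of the subgraph induced by $\{v:\lambda(v)\le i\}$. The parent of $(i,D)$ is the node $(i+1,D')$ with $D\subseteq D'$. Since $\hat H$ is connected, this defines a tree. Let $p(v)=(\lambda(v),D_v)$, where $D_v$ is the component at level $\lambda(v)$ that contains $v$.

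If $uv$ is an edge with $\lambda(v)=\lambda(u)+1$, then $p(v)$ is the parent of $p(u)$. This proves (i). Such an edge has exactly one end in $D_u$. Hence each edge of $\mathcal T$ is the image of at most one negative edge.

In (ii), the two images together form a closed walk in $\mathcal T$. This walk traverses each edge of $\mathcal T$ an even number of times, and at most one of these traversals comes from a negative edge. So each edge of $\mathcal T$ contributes a nonnegative amount to the total weight. □

### 3.2 Segments and rings

It suffices to prove Theorem 3.1 when the weights are nonzero even integers and $d=d_w(s,t)\ne0$. Indeed, a conservative $w$ is a limit of rational vectors $w'\ge w$ under which no nonempty edge set has weight zero. These vectors are conservative, and they can be scaled to even integers. The general case then follows from the continuity and homogeneity in Remark 2.2.

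Let $H$ be obtained from $G$ by adding a new edge $e_0$ between $t$ and $s$, of weight $-d$. Then $H$ is conservative. Fix $\mathcal T$ and $p$ as in Lemma 3.3. For the analysis only, we extend every record by letting $\sigma(0)$ be $e_0$, directed from $t$ to $s$. Position 0 is always available and does not count among the kept positions.

A *cursor* of a record $\sigma$ is a pair $\alpha=(i,x)$, where $i\in\operatorname{dom}\sigma\cup\{0\}$ and $x$ is an integer with $0\le x\le|w(\sigma(i))|$. It stands for the node of $\hat H$ reached after $x$ steps along the subdivided arc $\sigma(i)$. We write:

- $p(\alpha)$ for the image of that node in $\mathcal T$;
- $\operatorname{pos}\alpha$ for $i$;
- $\operatorname{rest}\alpha$ for the weight of the remaining $|w(\sigma(i))|-x$ steps of the arc.

These data do not change as long as position $i$ is kept. Cursors are ordered lexicographically.

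A *segment* $[\alpha,\beta]$ is given by two cursors $\alpha\le\beta$. Its *span* is $\operatorname{pos}\beta-\operatorname{pos}\alpha$. We define

$$I[\alpha,\beta]=\{i:\operatorname{pos}\alpha<i\le\operatorname{pos}\beta\},\qquad \Phi[\alpha,\beta]=\operatorname{rest}\beta-\operatorname{rest}\alpha .$$

When a segment is divided in two at a cursor, $I$ is partitioned and $\Phi$ is additive.

In general a record says nothing about the inside of a segment. But by (R1) and (R2), a segment of span at most 1 describes an actual trail of $\hat H$. The weight of this trail is

$$\sum_{i\in I[\alpha,\beta]}w(\sigma(i))-\Phi[\alpha,\beta].\tag{1}$$

A *ring* $R$ consists of two segments $[\alpha,\beta]$ and $[\alpha',\beta']$ such that

$$\beta\le\alpha'\ \text{ or }\ \beta'\le\alpha,\qquad\text{and}\qquad p(\alpha)=p(\beta'),\quad p(\beta)=p(\alpha').$$

Let $I(R)\in\mathcal I$ be the disjoint union of the two sets of positions, and let $\Phi(R)$ be the sum of the two values of $\Phi$.

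The *rank* of a segment is the least integer $\rho\ge0$ such that its span is at most $2^\rho$. Let $\rho$ be the larger of the two ranks in a ring. The *height* of the ring is $0$ if $\rho=0$. If $\rho\geq 1$, the height is $2\rho$ when both segments have rank $\rho$, and $2\rho-1$ otherwise.

### 3.3 Locating a node of the tree

A *question* is one use of *Ask*. A *strategy* chooses each question in the light of the current record and the earlier answers. It may depend on $w$, $\mathcal T$ and $p$, because the Recursive Step maximizes over all questions.

**Remark 3.4** *Suppose that a strategy starts from $\sigma$, asks at most $k$ questions, and, whatever the answers, ends in a record $\sigma'$ with $f_r(I,\sigma')\ge c$. Then $f_{r+k}(I,\sigma)\ge c$.*

This follows by induction on $k$, since $f_{r+1}\ge f_r$. A question that has no answer yields $+\infty$ and causes no difficulty.

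**Lemma 3.5** *Let $[\alpha,\beta]$ be a segment, and let $z$ be a node on the path of $\mathcal T$ between $p(\alpha)$ and $p(\beta)$. Let $K$ be a set of at most seven recorded positions that includes those of $\alpha$ and $\beta$. There is a strategy that asks at most $q$ questions, always keeps $K$, and ends with a cursor $\mu$ such that $\alpha\le\mu\le\beta$ and $p(\mu)=z$.*

*Proof:* We maintain a segment $[\alpha_1,\beta_1]$ within $[\alpha,\beta]$ such that $z$ lies on the path of $\mathcal T$ between $p(\alpha_1)$ and $p(\beta_1)$. Initially it is $[\alpha,\beta]$.

Suppose that its span is at least 2, and let $j=\lfloor(\operatorname{pos}\alpha_1+\operatorname{pos}\beta_1)/2\rfloor$. Unless $j\in K$, ask for position $j$, keeping $K$ and the positions of $\alpha_1$ and $\beta_1$. These are at most nine positions. Let $\gamma=(j,0)$. As $\mathcal T$ is a tree, $z$ lies on the path from $p(\alpha_1)$ to $p(\gamma)$ or on the path from $p(\gamma)$ to $p(\beta_1)$. Continue with the corresponding half, whose rank is smaller.

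After at most $q$ steps the span is at most 1. The segment then describes a trail of $\hat H$. By Lemma 3.3(i), its image is a walk from $p(\alpha_1)$ to $p(\beta_1)$, and this walk must visit $z$. Take for $\mu$ a cursor at such a visit. □

### 3.4 Splitting a ring

**Lemma 3.6** *If $R$ is a ring of height at most $h$ in a record $\sigma$, then*

$$f_{h(3q+2)}(I(R),\sigma)\ge\Phi(R).$$

*Proof:* We use induction on $h$. Suppose first that $R$ has height 0. Then $I(R)\subseteq\operatorname{dom}\sigma$, and both segments describe trails. These trails have no common edge: one segment precedes the other, and distinct positions hold distinct edges. By Lemma 3.3(ii) their total weight is nonnegative. By (1), this says that $f_0(I(R),\sigma)\ge\Phi(R)$.

Now suppose that the height is positive. Name the segments $[\alpha,\beta]$ and $[\alpha',\beta']$ so that the first has maximum rank. Its span is at least 2. Let $j=\lfloor(\operatorname{pos}\alpha+\operatorname{pos}\beta)/2\rfloor$. Keeping the positions of the four ends, obtain the arc in position $j$ with at most one question, and let $\gamma=(j,0)$.

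Let $z$ be the median of $p(\alpha)$, $p(\beta)$ and $p(\gamma)$ in $\mathcal T$, that is, the node common to the three paths joining them. Since $p(\alpha')=p(\beta)$ and $p(\beta')=p(\alpha)$, Lemma 3.5 applies to $z$ and each of the segments $[\alpha,\gamma]$, $[\gamma,\beta]$ and $[\alpha',\beta']$. Apply it to these in turn, keeping the positions of the four ends, of $\gamma$, and of the cursors already found. These are at most five, six and seven positions respectively. We obtain cursors

$$\mu\in[\alpha,\gamma],\qquad \mu'\in[\gamma,\beta],\qquad \nu\in[\alpha',\beta'],\qquad p(\mu)=p(\mu')=p(\nu)=z,$$

after at most $3q+1$ questions in all. Let $\sigma'$ be the record reached. It contains the three rings

$$R_1=\{[\alpha,\mu],[\nu,\beta']\},\qquad R_2=\{[\mu,\gamma],[\gamma,\mu']\},\qquad R_3=\{[\mu',\beta],[\alpha',\nu]\}.$$

Their six segments subdivide the two segments of $R$. Hence the sets $I(R_k)$ partition $I(R)$, and the values $\Phi(R_k)$ add up to $\Phi(R)$.

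The four segments taken from $[\alpha,\beta]$ each lie on one side of $\gamma$, so they have smaller rank than $[\alpha,\beta]$. Each $R_k$ contains at most one segment taken from $[\alpha',\beta']$. It follows that each $R_k$ has smaller height than $R$.

Put $r=(h-1)(3q+2)$. By *Split* and the induction hypothesis,

$$f_{r+1}(I(R),\sigma')\ \ge\ \sum_{k=1}^3 f_r(I(R_k),\sigma')\ \ge\ \sum_{k=1}^3\Phi(R_k)\ =\ \Phi(R).$$

The last quantity does not depend on the answers, because the positions of the four ends were always kept. Remark 3.4 completes the induction. □

*Proof of Theorem 3.1:* Starting from the empty record, ask for position $L$, and let $\sigma$ be any answer. The cursors $\alpha=(0,0)$ and $\omega=(L,|w(\sigma(L))|)$ both stand for $t$. So $[\alpha,\omega]$ and $[\omega,\omega]$ form a ring $R$ of height at most $2q$, with

$$I(R)=\{1,\dots,L\},\qquad\Phi(R)=0-w(e_0)=d.$$

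Lemma 3.6 and Remark 3.4 give $F_L(w)\ge d$. □

## 4 Finding Paths, Cycles and Optimal T-joins

We first derive a formula for the minimum cycle mean, which holds for all real weights. It plays the part of Karp's formula for directed graphs [9]. A linear program for the same quantity was given by Barahona [2].

For an edge $e=uv$ that is not a bridge, let $F^e_L$ be the output of *Bound* for the graph $G-e$ and the nodes $u,v$.

**Theorem 4.1** *If $G$ is connected and has a cycle, then for every real $w$ the minimum mean of a cycle equals*

$$\min\left\{\frac{w(e)+F^e_L(w)}{L+1}\ :\ e\text{ is not a bridge},\ 1\le L\le n-1\right\}.\tag{2}$$

*Proof:* Let $\theta$ be the minimum mean. Apply Theorem 2.1 to a cycle of mean $\theta$ with one edge $e$ removed. This shows that (2) is at most $\theta$.

Conversely, the weights $w'=w-\theta$ are conservative. So every path joining the ends of $e$ in $G-e$ has $w'$-weight at least $-w'(e)$. By Theorem 3.1 and Remark 2.2,

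$$0\le w'(e)+F^e_L(w')=w(e)+F_L^e(w)-(L+1)\theta .\qquad□$$

*Proof of Theorem 1.2:* By Remark 2.2, the finite values in *Bound* have only $O(\log n)$ more bits than the weights. With unbounded fan-in, constant depth and polynomial size suffice to add a bounded number of integers, and to take the minimum or maximum of polynomially many. So *Bound* is evaluated in depth $O(\log^2 n)$, by circuits that are clearly logspace uniform. Each task below uses a constant number of stages of such evaluations, those within a stage running in parallel. The remaining arithmetic takes depth $O(\log n)$.

We may assume $n\geq 3$. We may also assume that $G$ is complete. Indeed, let $W$ be the largest absolute weight, and give each missing edge the weight $2nW+1$. A path using a new edge is then heavier than every old path, and a cycle using a new edge has mean greater than $W$.

(i) Number the edges $e_1,\dots,e_m$ and put $w'(e_i)=2^m w(e_i)+2^{i-1}$. These weights are conservative. A shortest path for $w'$ is also shortest for $w$. The binary digits of $d_{w'}(s,t)\bmod 2^m$ list its edges.

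(ii) Compute the minimum mean $a/b$, where $1\le b\le n$, from (2). The integer weights $bw-a$ are conservative, and their cycles of weight zero are the cycles of minimum mean for $w$. For every edge $e$, use (i) to find a shortest path between its ends in $G-e$ under these weights. One of these paths forms with $e$ a cycle of weight zero.

(iii) Given a $T$-join $J$, let $w_J$ be $w$ with the signs reversed on $J$. By Guan's theorem [6], $J$ has minimum weight if and only if $w_J$ is conservative. If (ii) finds a cycle $C$ with $w_J(C)<0$, then $J\Delta C$ is a $T$-join of weight $w(J)+w_J(C)<w(J)$.

For a matching $M$ of the given graph we use the standard reduction. Put $N=2nW+1$ and

$$c(e)=\begin{cases}-N-w(e)&\text{if } e\in M,\\ \phantom{-}N+w(e)&\text{if } e\notin M.\end{cases}$$

A cycle has at least as many edges outside $M$ as in $M$, with equality exactly when it is alternating. So a cycle that is not alternating has positive $c$-weight, while an alternating cycle $C$ has $c(C)=w(M\Delta C)-w(M)$. A perfect matching $M$ therefore has minimum weight if and only if $c$ is conservative, and a negative cycle yields a lighter perfect matching.

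(iv) Give weight $-1$ to the edges of $M$ and $+1$ to the others. These weights are conservative. A path between two nodes not covered by $M$ has weight at least 1, with equality exactly when it is augmenting. Apply (i) to all such pairs of nodes.

Finally, a perfect matching $M$ is the only one if and only if it has minimum weight when its edges weigh 1 and all others weigh 0. This is decided by (iii). □

Perfect matching requires monotone Boolean circuits of superpolynomial size [15] and linear depth [14]. A single augmentation turns out to be much easier.

**Corollary 4.2** *Fix a matching $M$ of $K_n$ and two nodes $s,t$ that it does not cover. There is a monotone Boolean circuit of polynomial size and depth $O(\log^3 n)$ which, given the set of edges present outside $M$, decides whether there is an $M$-augmenting $s$–$t$ path.*

*Proof:* Give weight $-1$ to the edges of $M$, weight $1$ to the other present edges, and weight $2$ to the absent edges. These weights are conservative, and the required path exists if and only if $d_w(s,t)\le1$.

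By Remark 2.2, every finite value $f$ in *Bound* is an integer between $-n$ and $2n$. Represent it by the truth values of the statements $f\le k$. For a weight, each such statement is a constant or an input variable. A minimum becomes a disjunction, a maximum becomes a conjunction, and a sum of boundedly many terms becomes a polynomial-size disjunction of conjunctions. Each layer thus has monotone depth $O(\log n)$. □

## 5 Why the Maximum Is Needed

In this section we prove Theorem 1.3. The decomposition of the circuit is the usual one for monotone computation, going back to work such as [7]. We combine it with the following lemma of Kaibel and Weltge [1].

**Lemma 5.1** *Let $\mathcal R$ be a set of pairs $(X,Z)$ of disjoint subsets of a finite set $U$. If $|X\cap Z'|\ne1$ for all $(X,Z),(X',Z')\in\mathcal R$, then $|\mathcal R|\le2^{|U|}$.*

Consider a $(\min,+)$-circuit as in Theorem 1.3. We may replace all its constants by 0. This amounts to evaluating the circuit at $\theta w$, dividing by $\theta$ and letting $\theta\to\infty$, and conservative weights form a cone.

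Each gate $g$ now computes $\min\{w\cdot a:a\in A_g\}$ for a finite set $A_g$ of nonnegative integer vectors indexed by $E$. Here an input gives a unit vector or the zero vector, a $\min$ gate gives the union of two sets, and a $+$ gate gives all sums of a vector from each. Let $Y$ be the set at the output. For a set $S$ of nodes, $\delta(S)$ denotes the edges with exactly one end in $S$.

**Lemma 5.2**

(i) *The incidence vector $\chi_P$ of every $s$–$t$ path $P$ belongs to $Y$.*

(ii) *If $y\in Y$, $S\subseteq V\setminus\{s,t\}$ and $e\in\delta(S)$, then $y(e)\le y(\delta(S)\setminus\{e\})$.*

*Proof:* (i) Consider the weights that lie in $(0,1)$ on $P$ and exceed $n$ elsewhere. They form an open set on which the output is $w\cdot\chi_P$. Finitely many hyperplanes $w\cdot(y-\chi_P)=0$ with $y\neq\chi_P$ cannot cover this set.

(ii) Give weight $-1$ to $e$, weight $+1$ to the rest of $\delta(S)$, and weight 0 to all other edges. Every cycle and every $s$–$t$ path meets $\delta(S)$ in an even number of edges, and so has nonnegative weight. Hence $w$ is conservative and $w\cdot y\ge d_w(s,t)\ge0$. □

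*Proof of Theorem 1.3:* Let $n$ be large and $\ell=\lfloor(n-2)/4\rfloor$. Fix $2\ell$ pairwise disjoint edges that avoid $s$ and $t$, and call them *links*. Let $\mathcal P$ consist of the paths that start at $s$, traverse $\ell$ distinct links in any order and directions, and end at $t$, with a single connecting edge at each transition. Such a path has $2\ell+1$ edges.

**Decomposition.** For each $P\in\mathcal P$ there are a gate $g$ and a partition $\chi_P=a_P+b_P$ such that

$$a_P\in A_g,\qquad A_g+b_P\subseteq Y,$$

and each part contains at least a third of the edges of $P$. To find them, start at the output with $a=\chi_P$ and $b=0$. At a $\min$ gate, move to an input whose set contains $a$. At a $+$ gate, write $a$ as a sum of vectors from the two inputs, move to the larger one, and add the other to $b$. Stop as soon as $a$ has at most two thirds of the edges.

Let $\mathcal Q$ be the set of paths assigned in this way to one gate. Then

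$$a_P+b_Q\in Y\qquad\text{for all }P,Q\in\mathcal Q.\tag{3}$$

It suffices to prove that $|\mathcal Q|/|\mathcal P|\le2^{-\Omega(\ell)}$.

Call an inner node of $P\in\mathcal Q$ a *break* if exactly one of its two edges on $P$ belongs to $a_P$. A break $v$ of $P$ lies on every $Q\in\mathcal Q$. Otherwise $a_P+b_Q$ has degree 1 at $v$, contrary to (3) and Lemma 5.2(ii) with $S=\{v\}$.

**Case 1:** Some $P\in\mathcal Q$ has at least $\ell/50$ breaks. Then at least $\ell/100$ links are common to all paths of $\mathcal Q$. A random path of $\mathcal P$ uses a uniformly random half of the links, so $|\mathcal Q|/|\mathcal P|\le2^{-\ell/100}$.

**Case 2:** Every path of $\mathcal Q$ has fewer than $\ell/50$ breaks. The *pattern* of $P$ is the set of positions along $P$ of the edges of $a_P$. It is determined by the positions of the breaks and by the part that contains the first edge. By the entropy bound for binomial sums, the number of patterns is at most

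$$2\sum_{i<\ell/50}\binom{2\ell}{i}\le2^{1+0.17\ell}.$$

Fix a pattern, and let $\mathcal Q'$ consist of the paths of $\mathcal Q$ that have it.

For $1\le j\le\ell$, *slot* $j$ consists of the $j$-th link of a path and the two connecting edges next to it. It is an *$a$-slot* if the pattern puts all three edges in $a_P$, a *$b$-slot* if it puts all three in $b_P$, and *mixed* otherwise. The link of a mixed slot has a break at one of its ends, so there are fewer than $\ell/50$ mixed slots. Each part meets at least $2\ell/9$ slots. Hence there are at least $h=\lfloor\ell/5\rfloor$ slots of each of the first two kinds. Choose $h$ of each kind and call them *free*.

Generate a random path by making the following choices uniformly.

1. Fill the slots that are not free with distinct directed links.
2. Choose an ordered set $U$ of $3h$ of the remaining links, and a direction for each.
3. Choose disjoint $h$-element subsets $X$ and $Z$ of $U$.

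Fill the free $a$-slots with the links of $X$, in the order of $U$ and in the chosen directions. Fill the free $b$-slots with the links of $Z$, in the order of $U$ and in the *opposite* directions. Call the result $P(X,Z)$. Its distribution is invariant under permuting and reversing links, so it is uniform on $\mathcal P$.

Condition on the first two choices, and let $\mathcal R=\{(X,Z):P(X,Z)\in\mathcal Q'\}$. Take $(X,Z)$ and $(X',Z')$ in $\mathcal R$. No edge of the $a$-part belongs to a $b$-slot, and no edge of the $b$-part belongs to an $a$-slot. Therefore

$$y=a_{P(X,Z)}+b_{P(X',Z')}$$

counts the edges of the walk obtained by filling the free slots with $X$ and $Z'$.

Suppose that $X\cap Z'$ consists of a single link $e$. This walk then traverses $e$ twice, in opposite directions, and repeats no node other than the ends of $e$. Let $S$ be the node set of the closed subwalk between the two traversals. Then $s,t\notin S$, $y(e)=2$ and $y(\delta(S)\setminus\{e\})=0$. This contradicts (3) and Lemma 5.2(ii).

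So Lemma 5.1 gives $|\mathcal R|\le2^{3h}$. The number of choices of $(X,Z)$ is

$$\frac{(3h)!}{(h!)^3}\ \ge\ \frac{3^{3h}}{(3h+1)^2}.$$

Averaging over the first two choices gives $|\mathcal Q'|/|\mathcal P|\le(3h+1)^2(2/3)^{3h}$. Summing over the patterns,

$$\frac{|\mathcal Q|}{|\mathcal P|}\le2^{1+0.17\ell}\,(3h+1)^2\,(2/3)^{3h}=O(\ell^2\,2^{-0.18\ell}).$$

In both cases a gate accounts for an exponentially small fraction of $\mathcal P$. Hence there are $2^{\Omega(n)}$ gates. □
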